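# Sharp Velocity Sensitivity of Convex Sweeping Processes with Velocity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a coercivity assumption, the solution of a convex sweeping process with a velocity constraint is known to be a Lipschitz function of the initial value in the uniform norm. We ask how the velocity depends on the initial value, and we find the optimal modulus of continuity. If the time derivatives of the data have the modulus $\omega$, then initial values at distance $\sqrt{h\omega(h)}$ produce velocities at $L^2$-distance $O(\sqrt{\omega(h)})$. For every $\omega$ this order is attained in $\mathbb R^3$, even in $L^1$. In particular, for a Lipschitz moving set the solution map can be discontinuous in $W^{1,1}$. For time-independent data the best Hölder exponent is $1/2$, and we prove an inequality with optimal, dimension-free constants. It also holds for the gradient flow of every proper lower semicontinuous convex function.

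**Keywords.** Sweeping process; velocity constraint; modulus of continuity; Sobolev space; gradient flow

**AMS classification.** 49J40 · 47J20 · 47J22 · 34G25

## 1. Introduction

Sweeping processes in which the moving set constrains the velocity go back to Siddiqi and Manchanda [1]. We consider the model of Adly, Haddad and Thibault [2], which covers evolution variational inequalities from mechanics and from nonregular electrical circuits. Its data are a real Hilbert space $\mathcal H$, nonempty closed convex sets $C(t)\subset\mathcal H$ for $t\in[0,T]$, bounded symmetric positive semidefinite operators $A_0,A_1$, and a continuous function $f:[0,T]\to\mathcal H$. A *solution* is an absolutely continuous function $u:[0,T]\to\mathcal H$ such that

$$
\begin{cases}A_1\dot u(t)+A_0u(t)-f(t)\in-\mathcal N_{C(t)}(\dot u(t))\quad\text{a.e. }t\in[0,T],\\ u(0)=u_0,\end{cases}\tag{P}
$$

where $\mathcal N$ denotes the normal cone of convex analysis.

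Existence and uniqueness theorems for (P) can be found in [2–4]. Thieu [5] proved that the map $u_0\mapsto u$ is Lipschitz into $\mathcal C^0([0,T],\mathcal H)$ if $A_0$ or $A_1$ is coercive. The same paper shows that the solution set is closed in $W^{1,1}([0,T],\mathcal H)$ but need not be closed in $\mathcal C^0([0,T],\mathcal H)$. So the Sobolev norm, which measures the constrained variable $\dot u$, is better suited to the problem. This suggests a question: *Is the map $u_0\mapsto u$ continuous in the Sobolev norm, and with what modulus?* If $A_1$ is coercive, the proof of [5, Theorem 3.2] already gives a Lipschitz estimate. If $A_1=0$, that argument gives no control of the velocity.

Several related results are known. For gradient flows of a fixed convex function, the energy identity yields strong convergence of the velocities, without a rate (see [6, 7]). Negri and Kimura [8] obtained non-quantitative continuous dependence for flows with a sign constraint on the velocity. For sweeping processes with constraints on the *state*, Kopfová and Recupero [9] proved continuity in the $BV$ norm for sets of constant shape. Krejčí, Monteiro and Recupero [10] proved continuity in $W^{1,1}$ for sublevel sets of $\mathcal C^1$ functions, and local Lipschitz continuity in the $\mathcal C^{1,1}$ case.

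The closest quantitative work that we know concerns the time regularity and discretization of subgradient flows, by Savaré [11], Rulla [12], and Nochetto, Savaré and Verdi [13]. For such flows, with initial value in the domain of the subdifferential, $\|\dot u(\cdot+h)-\dot u\|_{L^2}=O(\sqrt h)$ (see [11]). For two trajectories starting at distance $\delta$, this bounds the $L^2$-distance of the velocities by a multiple of $\sqrt h+\delta/h$, which gives the rate $\delta^{1/3}$.

Our aim is to answer the question above with sharp estimates, without any smoothness or strict convexity of the sets $C(t)$. For bounded constraint sets and coercive $A_0+A_1$, the answer is the same in $W^{1,1}$ and in $W^{1,2}$.

| Dependence of $C$ and $f$ on time | Optimal modulus of $u_0\mapsto u$ |
|---|---|
| none | $\delta^{1/2}$ |
| $\mathcal C^{1,\beta}$, $0<\beta\le1$ | $\delta^{\beta/(1+\beta)}$ |
| derivatives with modulus $\omega$ | $\sqrt{\omega(h)}$, where $h\omega(h)=\delta^2$ |
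| Lipschitz | continuity can fail |

Regularity of $C$ is understood in the sense of Assumption (Hω) below. Our method also shows that any two trajectories of $\dot x\in-\partial\varphi(x)$, with $\varphi$ convex, satisfy

$$
\int_0^\infty\|\dot x-\dot y\|^2dt\le\langle a-b,x(0)-y(0)\rangle+\frac1{\sqrt2}\,\|a+b\|\,\|x(0)-y(0)\|\tag{1}
$$

for all $a\in\partial\varphi(x(0))$ and $b\in\partial\varphi(y(0))$. Neither constant can be lowered. We have not found (1), or the results in the table, in the literature.

Section 2 fixes the notation and assumptions. Sections 3 and 4 contain the upper estimates, for constant and for time-dependent data respectively. Section 5 proves their sharpness and states two open questions. Section 6 concludes.

## 2. Preliminaries

The norm and scalar product of $\mathcal H$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $\bar{\mathbb B}(x,r)$ for a closed ball, $d(x,S)$ for the distance from a point to a set, and $d_H$ for the Hausdorff distance. The norm of $W^{1,p}([0,T],\mathcal H)$ is $\|u\|_{L^p}+\|\dot u\|_{L^p}$. An operator $A$ is *coercive* if $\langle Ax,x\rangle\ge c\|x\|^2$ for some $c>0$ and all $x$. For $i=0,1$, put

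$$\langle x,y\rangle_i=\langle A_ix,y\rangle,\qquad |x|_i=\langle x,x\rangle_i^{1/2}.$$

Each $|\cdot|_i$ is a seminorm, and $\|A_ix\|\le\|A_i\|^{1/2}|x|_i$.

**Definition 2.1.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(1)=1$ and $\omega(h)/h$ is nonincreasing. Its *associated modulus* $\Omega$ is given by

$$\Omega(\delta)=\sqrt{\omega(h)},\quad\text{where }h>0\text{ solves }h\omega(h)=\delta^2.$$

We set $\omega(0)=\Omega(0)=0$.

A modulus is continuous on $(0,\infty)$, so $h$ is uniquely determined and increases with $\delta$. Since $\Omega(\delta)/\delta=h^{-1/2}$, the function $\Omega$ is again a modulus. If $\omega(h)=h^\beta$ with $0\le\beta\le1$, then $\Omega(\delta)=\delta^{\beta/(1+\beta)}$. We allow $\omega(0+)>0$.

The first of the following assumptions is in force throughout.

**Assumption (H1).** *Every set $C(t)$ is nonempty, closed and convex.*

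**Assumption (H2).** *The set $C(0)$ is bounded, and $d_H(C(s),C(t))\le|g(s)-g(t)|$ for all $s,t\in[0,T]$, where $g$ is a continuous real function.*

**Assumption (Hω).** *The function $f$ is continuously differentiable, and for every $R>0$ there is $K>0$ such that:*

*(a) $\|\dot f(s)-\dot f(t)\|\le K\omega(|s-t|)$ for all $s,t\in[0,T]$;*

*(b) for every $t\in[0,T]$ and $z\in C(t)$ with $\|z\|\le R$, there is $z'\in\bar{\mathbb B}(0,K)$ satisfying*

$$d\big(z+(s-t)z',\,C(s)\big)\le K|s-t|\,\omega(|s-t|)\quad\forall s\in[0,T].$$

For $\omega\equiv1$, condition (b) holds with $z'=0$ whenever $C$ is Lipschitz in the Hausdorff distance. For general $\omega$, it holds for $C(t)=c(t)+B(t)C_0$ if $C_0$ is closed and convex, the bounded operators $B(t)$ are invertible, and $c,B$ have the regularity required of $f$. To see this, take for $z'$ the derivative at $t$ of $s\mapsto c(s)+B(s)B(t)^{-1}(z-c(t))$. The next lemma allows more general changes of shape.

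**Lemma 2.2.** *Let $\Gamma$ be a nonempty family of $\mathcal C^1$ curves in $\mathcal H$ with $\|\dot\gamma(t)\|\le K$ and $\|\dot\gamma(s)-\dot\gamma(t)\|\le K\omega(|s-t|)$ for all $\gamma\in\Gamma$ and $s,t\in[0,T]$. Then $C(t)=\overline{\operatorname{conv}}\{\gamma(t)\mid\gamma\in\Gamma\}$ satisfies (b), and $d_H(C(s),C(t))\le K|s-t|$.*

*Proof.* Convex combinations of the curves obey the same bounds, which gives the last assertion. Given $z\in C(t)$, choose such combinations $\gamma_n$ with $\gamma_n(t)\to z$. Along a subsequence, $\dot\gamma_n(t)$ converges weakly to some $z'\in\bar{\mathbb B}(0,K)$. As $\gamma_n(s)\in C(s)$, we have

$$d\big(\gamma_n(t)+(s-t)\dot\gamma_n(t),C(s)\big)\le K|s-t|\,\omega(|s-t|).$$

The function $d(\cdot,C(s))$ is convex and continuous, hence weakly lower semicontinuous. Letting $n\to\infty$ proves (b). ∎

We use the standard dual description of (P). Define

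$$\ell(t,x,z)=\langle f(t)-A_0x,z\rangle-\tfrac12|z|_1^2,\qquad\Phi(t,x)=\sup_{z\in C(t)}\ell(t,x,z),$$

and let $F(t,x)$ be the set of points at which the supremum is attained. This set is nonempty if $C(t)$ is bounded. By concavity, $z\in F(t,x)$ if and only if $A_1z+A_0x-f(t)\in-\mathcal N_{C(t)}(z)$. So the inclusion in (P) reads $\dot u(t)\in F(t,u(t))$. For $z\in F(t,x)$ and $y\in\mathcal H$,

$$\Phi(t,y)\ge\ell(t,y,z)=\Phi(t,x)-\langle z,y-x\rangle_0.\tag{2}$$

If also $\tilde z\in F(t,\tilde x)$, the monotonicity of the normal cone gives

$$|z-\tilde z|_1^2\le-\langle z-\tilde z,x-\tilde x\rangle_0.\tag{3}$$

Applying (3) to two solutions and integrating yields the following known fact.

**Lemma 2.3.** (See the proofs of [5, Theorems 3.1 and 3.2].) *If $u,v$ are solutions, with possibly different initial values, then $t\mapsto|u(t)-v(t)|_0$ is nonincreasing and*

$$\int_0^T|\dot u-\dot v|_1^2\,dt\le\tfrac12|u(0)-v(0)|_0^2.$$

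**Theorem 2.4.** (See [2, Theorems 5.1 and 5.2].) *Let $\mathcal H$ be separable and let (H1), (H2) hold. Then (P) has a Lipschitz solution for every $u_0\in C(0)$. It is the only solution if $A_0$ is coercive.*

*Remark 1.* For $k\in\mathcal H$, the change $(u,f)\mapsto(u+k,f+A_0k)$ maps solutions to solutions and leaves $C$ and all velocities unchanged. We therefore allow any $u_0\in\mathcal H$. In Theorems 5.2 and 5.3 the set $C(0)$ has interior points. After such a change, these examples also fit the convention $u_0\in C(0)$ of [5].

## 3. Velocity Sensitivity for Time-Independent Data

Inequality (3) compares two solutions at the same time. To control $|\dot u-\dot v|_0$, we compare them at different times and average over a sliding interval. Subgradient inequalities whose remainders telescope are also used in the error analysis of [11–13]. The next lemma includes error terms that will be needed in Section 4.

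**Lemma 3.1.** *Let $u_1,u_2:[0,T]\to\mathcal H$ be absolutely continuous, with $|u_1(0)-u_2(0)|_0\le\delta$. Let $L\ge0$, let $\omega$ be a modulus with $\omega(0+)=0$, and let $G\subset[0,T]$ be a set of full measure containing $0$. For $i=1,2$, let $z_i:G\to\mathcal H$, $\tau_i:G\to[-L,L]$ and $E_i:G\to\mathbb R$ be such that $z_i=\dot u_i$ a.e. and $|z_i|_0$ is bounded. Suppose that*

$$
E_j(s)\ge E_i(t)-\langle z_i(t),u_j(s)-u_i(t)\rangle_0+(s-t)\tau_i(t)-L|s-t|\big(\omega(|s-t|)+|i-j|\delta\big)\tag{4}
$$

*for all $s,t\in G$ and $i,j\in\{1,2\}$. Then, for every $h>0$,*

$$
\begin{aligned}\int_0^T|\dot u_1-\dot u_2|_0^2\,dt\le{}&-\langle z_1(0)-z_2(0),u_1(0)-u_2(0)\rangle_0+\frac{\delta^2}{2h}+\frac h4|z_1(0)+z_2(0)|_0^2\\&+4L\big(h+T\omega(h)+T\delta\big).\end{aligned}\tag{5}
$$

*Proof.* Let $M$ bound $|z_1|_0$ and $|z_2|_0$. Then $|u_i(s)-u_i(t)|_0\le M|s-t|$. Using (4) with $j=i$, and then exchanging $s$ and $t$, we see that $E_i$ is Lipschitz on $G$. Extend it to $[0,T]$ by continuity. Now (4) holds for all $t\in G$ and $s\in[0,T]$. Take $j=i$, divide by $s-t$, and let $s\to t$ from each side. This gives

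$$\dot E_i=\tau_i-|z_i|_0^2\quad\text{a.e.}\tag{6}$$

In particular, $\tau_i$ is measurable. Set

$$E=\frac{E_1+E_2}2,\qquad p=\frac{z_1+z_2}2,\qquad\tau=\frac{\tau_1+\tau_2}2,\qquad\eta=L(\omega(h)+\delta),$$

$$V=\tfrac14|z_1-z_2|_0^2,\qquad c=-\tfrac14\langle z_1-z_2,u_1-u_2\rangle_0,\qquad q=\tfrac12|p|_0^2+L-\tau.$$

Then $q\ge0$, and $\dot E=\tau-|p|_0^2-V$ a.e. by (6).

Let $t\in G$ and $t\le s\le\min\{t+h,T\}$. We have

$$\frac14\sum_{i,j}\langle z_i(t),u_j(s)-u_i(t)\rangle_0=c(t)+\int_t^s\langle p(t),p(r)\rangle_0\,dr.$$

Hence the average of the four inequalities (4) yields

$$\int_t^s\big(\tau(r)-|p(r)|_0^2-V(r)\big)dr\ge-c(t)-\int_t^s\langle p(t),p(r)\rangle_0\,dr+(s-t)(\tau(t)-\eta).$$

Since $\langle p(t),p(r)\rangle_0\le\frac12|p(t)|_0^2+\frac12|p(r)|_0^2$, it follows that

$$\int_t^s\big(V(r)+q(r)-\eta\big)dr\le c(t)+(s-t)q(t).\tag{7}$$

For almost every $\sigma\in(-h,T)$ we may apply (7) with $t=\max\{\sigma,0\}$ and $s=\min\{\sigma+h,T\}$. A point $r\in(0,T)$ belongs to $[t,s]$ exactly when $\sigma\in[r-h,r]$. Moreover, $s-t\le\sigma+h$ for $\sigma<0$, and $s-t\le h$ for $\sigma\ge0$. Integrating in $\sigma$, and using Fubini's theorem and $q\ge0$, we obtain

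$$h\int_0^T(V+q-\eta)\,dr\le hc(0)+\frac{h^2}2q(0)+\int_0^Tc\,dt+h\int_0^Tq\,dt.$$

The integrals of $q$ cancel. As $c=-\frac18\frac d{dt}|u_1-u_2|_0^2$ a.e., we have $\int_0^Tc\,dt\le\delta^2/8$. Also $q(0)\le\frac12|p(0)|_0^2+2L$. Multiplying by $4/h$ gives (5). ∎

When $C$ and $f$ do not depend on time, we omit $t$ from $\ell$, $\Phi$ and $F$. The next theorem needs neither boundedness of $C$ nor coercivity.

**Theorem 3.2.** *Let $C$ and $f$ be constant. If $u,v$ are solutions with initial values $u_0,v_0$, and if $a\in F(u_0)$ and $b\in F(v_0)$, then*

$$\int_0^T|\dot u-\dot v|_0^2\,dt\le-\langle a-b,u_0-v_0\rangle_0+\frac1{\sqrt2}\,|a+b|_0\,|u_0-v_0|_0.\tag{8}$$

*Proof.* By (3), $\langle\dot u(t)-a,u(t)-u_0\rangle_0\le0$ a.e. Hence

$$\frac d{dt}|u(t)-u_0|_0^2\le2|a|_0\,|u(t)-u_0|_0,$$

which implies $|u(s)-u_0|_0\le s|a|_0$. Since $u(\cdot+s)$ is a solution on $[0,T-s]$, Lemma 2.3 gives $|u(t+s)-u(t)|_0\le s|a|_0$. Thus $|\dot u|_0\le|a|_0$ wherever $\dot u$ exists. Likewise $|\dot v|_0\le|b|_0$.

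Put $u_1=u$ and $u_2=v$. Let $G$ consist of $0$ and of those $t\in(0,T)$ for which $\dot u_i(t)$ exists and lies in $F(u_i(t))$ for $i=1,2$. Set $z_1(0)=a$, $z_2(0)=b$, and $z_i=\dot u_i$ on $G\setminus\{0\}$. By (2), the functions $E_i=\Phi\circ u_i$ satisfy (4) with $L=0$ and $\tau_i=0$. Take $\delta=|u_0-v_0|_0$ in (5). The infimum over $h>0$ gives (8). ∎

**Theorem 3.3.** *Let $\varphi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. Let $x,y:[0,\infty)\to\mathcal H$ be absolutely continuous on bounded intervals, with $\dot x\in-\partial\varphi(x)$ and $\dot y\in-\partial\varphi(y)$ a.e. Then (1) holds for all $a\in\partial\varphi(x(0))$ and $b\in\partial\varphi(y(0))$.*

*Proof.* The preceding proof uses only the inequality $\Phi(y)\ge\Phi(x)-\langle z,y-x\rangle_0$ for $z\in F(x)$ and the nonnegativity of the right-hand side of (3). Both hold for $A_0=I$, $\Phi=\varphi$ and $F=-\partial\varphi$. Apply that proof with the initial velocities $-a,-b$, and let $T\to\infty$. ∎

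*Remark 2.* For $y=x(\cdot+h)$ and subgradients of least norm, (1) recovers the time regularity estimate mentioned in the introduction. For general pairs of trajectories, it improves the exponent $1/3$ obtained there to $1/2$.

## 4. Velocity Sensitivity for Time-Dependent Data

When the data move, the error term $\omega(h)$ in (5) determines the rate.

**Theorem 4.1.** *Suppose that (H1) and (Hω) hold. For every $R>0$ there is $\kappa>0$ such that any two solutions $u_1,u_2$ with $\|u_i(0)\|\le R$ and $\|\dot u_i\|\le R$ a.e. satisfy*

$$\int_0^T\big\langle(A_0+A_1)(\dot u_1-\dot u_2),\dot u_1-\dot u_2\big\rangle\,dt\le\kappa\,\Omega\big(|u_1(0)-u_2(0)|_0\big)^2.\tag{9}$$

*The constant depends only on $R$, $T$, $\omega$, $\|A_0\|$, $\|A_1\|$, $\|f\|_{\mathcal C^1}$ and the constant $K$ in (Hω).*

*Proof.* The constants in the symbols $O(\cdot)$ below depend only on the quantities just listed. Put $\delta=|u_1(0)-u_2(0)|_0$.

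If $\delta=0$, Lemma 2.3 shows that the left-hand side of (9) vanishes. In any case it is at most $4R^2T\|A_0+A_1\|$. This proves (9) if $\delta>1$ or $\omega(0+)>0$. So assume that $0<\delta\le1$ and $\omega(0+)=0$.

Let $G$ be the set of all $t\in(0,T)$ for which $z_i(t):=\dot u_i(t)$ exists and lies in $F(t,u_i(t))\cap\bar{\mathbb B}(0,R)$ for $i=1,2$. Put $E_i(t)=\Phi(t,u_i(t))$ on $G$. We verify (4).

Fix $i$ and $t\in G$, and write $x=u_i(t)$ and $z=z_i(t)$. Choose $z'$ as in (Hω), and set

$$n=f(t)-A_0x-A_1z,\qquad\tau_i(t)=\langle\dot f(t),z\rangle+\langle n,z'\rangle.$$

Both $n$ and $\tau_i(t)$ are $O(1)$.

Next, take $j\in\{1,2\}$ and $s\in G$, and write $y=u_j(s)$ and $r=|s-t|$. Let $\zeta$ be the projection of $z+(s-t)z'$ onto $C(s)$. By (Hω),

$$\zeta-z=(s-t)z'+O(r\omega(r)),\qquad f(s)-f(t)=(s-t)\dot f(t)+O(r\omega(r)).\tag{10}$$

In particular, $\zeta-z=O(r)$. By Lemma 2.3, $\|A_0(u_j(t)-u_i(t))\|\le\|A_0\|^{1/2}|i-j|\delta$. Therefore

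$$\Delta:=f(s)-f(t)-A_0(y-x)=O(r+|i-j|\delta).$$

Expanding $\ell$ gives the identity

$$\ell(s,y,\zeta)-\ell(t,x,z)=\langle\Delta,z\rangle+\langle n,\zeta-z\rangle+\langle\Delta,\zeta-z\rangle-\tfrac12|\zeta-z|_1^2.$$

By (10), the first two terms on the right add up to

$$-\langle z,y-x\rangle_0+(s-t)\tau_i(t)+O(r\omega(r)).$$

The last two are $O(r^2+r|i-j|\delta)$, and $r\le\max\{1,T\}\,\omega(r)$ by Definition 2.1. Since $E_j(s)\ge\ell(s,y,\zeta)$ and $E_i(t)=\ell(t,x,z)$, inequality (4) holds with some $L=O(1)$, which we may take to bound $|\tau_i|$ as well.

For $t_0\in G$ we have $|u_1(t_0)-u_2(t_0)|_0\le\delta$. Apply Lemma 3.1 on $[t_0,T]$, and let $t_0\to0$ within $G$. We get

$$\int_0^T|\dot u_1-\dot u_2|_0^2\,dt=O\Big(\delta+\frac{\delta^2}h+h+\omega(h)\Big)\quad\forall h>0.$$

Choose $h$ with $h\omega(h)=\delta^2$. Then $h\le1$, so $h\le\omega(h)$ and $\delta\le\omega(h)$. Each of the four terms is thus at most $\omega(h)=\Omega(\delta)^2$. Finally, Lemma 2.3 gives $\int_0^T|\dot u_1-\dot u_2|_1^2\,dt\le\delta^2/2\le\Omega(\delta)^2$. ∎

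**Corollary 4.2.** *Suppose that (H1), (H2) and (Hω) hold and that $A_0+A_1$ is coercive. For every bounded set $D\subset\mathcal H$ there is $\kappa>0$ such that any solutions $u,v$ with initial values $u_0,v_0\in D$ satisfy*

$$\|u-v\|_{W^{1,1}}\le\sqrt T\,\|u-v\|_{W^{1,2}}\le\kappa\,\Omega(\|u_0-v_0\|).$$

*In particular, the solution map is continuous into $W^{1,2}$ if $\omega(0+)=0$. It is Hölder with exponent $\beta/(1+\beta)$ on bounded sets if $\omega(h)=h^\beta$ with $0<\beta\le1$.*

*Proof.* By (H2), the sets $C(t)$ lie in one ball, so Theorem 4.1 applies with a single $R$. As $\Omega$ is a modulus,

$$\Omega(|u_0-v_0|_0)\le\max\{1,\|A_0\|^{1/2}\}\,\Omega(\|u_0-v_0\|).$$

Together with coercivity, this gives the required bound for $\|\dot u-\dot v\|_{L^2}$. It remains to note that $\|u-v\|_{\mathcal C^0}\le\|u_0-v_0\|+\sqrt T\|\dot u-\dot v\|_{L^2}$, and that $\delta\le\max\{1,\operatorname{diam}D\}\,\Omega(\delta)$ for $\delta\le\operatorname{diam}D$. ∎

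## 5. Sharpness of the Estimates

We begin with the constants.

**Proposition 5.1.** *Suppose that (1), or (8), remains true in all finite dimensions when the coefficients $1$ and $1/\sqrt2$ of the two terms on the right are replaced by $c_1$ and $c_2$. Then $c_1\ge1$ and $c_2\ge1/\sqrt2$.*

*Proof.* Consider (1) first. For $\varphi=|\cdot|$ on $\mathbb R$, take $x(t)=-y(t)=\max\{1-t,0\}$ and $a=-b=1$. The inequality becomes $4\le4c_1$.

Now let $N\ge1$, and let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. For $s\in[0,N]$ put

$$\xi_0(s)=\int_0^s\lceil r\rceil\,dr,\qquad\xi_k(s)=\sqrt k\int_0^s\mathbf 1_{(k-1,k)}(r)\,dr\quad(1\le k\le N),\qquad\xi_{N+1}(s)=0.$$

For $1\le k\le N+1$ define $\lambda_k=k\xi_0+\sqrt k\,\xi_k-\beta_k$, where $\beta_1=0$ and the other constants are determined by $\lambda_{k+1}(k)=\lambda_k(k)$. Almost everywhere,

$$(\lambda_{k+1}-\lambda_k)'(s)\ge\lceil s\rceil-k\mathbf 1_{(k-1,k)}(s)\ge0.$$

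So $\lambda_{k+1}\le\lambda_k$ on $[0,k]$ and $\lambda_{k+1}\ge\lambda_k$ on $[k,N]$. Consequently, $\max_j\lambda_j=\lambda_k$ on $[k-1,k]$ for $1\le k\le N$. At $s=N$ the maximum is also attained by $\lambda_{N+1}$.

Set $g_k^\pm=ke_0\pm\sqrt k\,e_k$ for $1\le k\le N$, and $g_{N+1}^\pm=(N+1)e_0$. Define

$$\varphi(x)=\max_{k,\pm}\big(\langle g_k^\pm,x\rangle-\beta_k\big),\qquad x^\pm(t)=\xi_0(N-t)\,e_0\pm\sum_{k=1}^N\xi_k(N-t)\,e_k.$$

Then $\varphi(x^\pm(t))=\max_j\lambda_j(N-t)$. For $N-t\in(k-1,k)$ we therefore have $-\dot x^\pm(t)=g_k^\pm\in\partial\varphi(x^\pm(t))$. So $x^\pm$ are trajectories on $[0,N]$, and they extend to trajectories on $[0,\infty)$ by the existence theorem for subgradient flows [6]. We may take $a=b=(N+1)e_0$. Since

$$\int_0^N\|\dot x^+-\dot x^-\|^2dt=\|x^+(0)-x^-(0)\|^2=2N(N+1),$$

we get $c_2\ge\sqrt{N/(2N+2)}$. Let $N\to\infty$.

Both examples have the form $\varphi=\max_\nu(\langle g_\nu,\cdot\rangle-\beta_\nu)$ on some $\mathbb R^n$. To transfer them to (P), take

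$$\mathcal H=\mathbb R^n\times\mathbb R,\quad A_0(x,y)=(x,0),\quad A_1=0,\quad f=(0,-1),\quad C=\operatorname{conv}\{(-g_\nu,\beta_\nu)\}.$$

Then $\ell((x,y),(-g_\nu,\beta_\nu))=\langle g_\nu,x\rangle-\beta_\nu$. Hence $(-g_\nu,\beta_\nu)\in F(x,y)$ whenever $\nu$ attains the maximum at $x$. Adding a coordinate $y$ with $\dot y=\beta_\nu$ whenever $\dot x=-g_\nu$ turns the above trajectories into solutions of (P), with $T=1$ and $T=N$ respectively. This coordinate does not enter (8), so the same lower bounds follow. ∎

The next theorem shows that no amount of regularity in time can improve the exponent $1/2$. This is so even for one fixed problem and for the weaker norm of $W^{1,1}$. We first prescribe a curve and then build the constraint from it. A related idea is used in [14] to realize curves as gradient orbits of convex functions.

**Theorem 5.2.** *Let $\mathcal H=\mathbb R^3$, $A_0=I$, $A_1=0$, $f=0$ and $T=1/2$. There are a constant compact convex set $C$ with interior points, a number $c>0$, and solutions $u$ and $u_h$ such that, for all small $h>0$,*

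$$\|u_h(0)-u(0)\|\le\sqrt2\,h,\qquad\|\dot u_h-\dot u\|_{L^1}\ge c\sqrt h.$$

*Proof.* Consider the Weierstrass function

$$W(t)=\sum_{k\ge1}2^{-k/2}\cos(2^{k+1}\pi t).$$

It is Hölder with exponent $1/2$, because $\sum_k2^{-k/2}\min\{2,2^{k+1}\pi h\}=O(\sqrt h)$. For $0<h\le1/4$, choose $k\ge1$ with $1/4<2^kh\le1/2$. Testing against $\exp(-2^{k+1}\pi\mathrm it)$ gives

$$\int_0^{1/2}|W(t+h)-W(t)|\,dt\ge\tfrac14\,2^{-k/2}\,\big|\exp(2^{k+1}\pi\mathrm ih)-1\big|\ge\tfrac12\sqrt h.\tag{11}$$

For small $\varepsilon>0$ and $t\in[0,1]$, put

$$w(t)=\varepsilon\int_0^tW\,dr,\qquad\rho=\sqrt{1-w^2},\qquad\phi(t)=\int_0^t\frac{\sqrt{1-\dot\rho^2-\dot w^2}}\rho\,dr,$$

$$\gamma=(\rho\cos\phi,\rho\sin\phi,w),\qquad\nu=\dot\gamma-\gamma.$$

Then $\|\gamma\|=\|\dot\gamma\|=1$, so $\langle\gamma,\nu\rangle=-1$ and $\|\nu\|^2=2$.

The vector $\nu$ is a fixed smooth function of $(\phi,w,\dot w)$. As $\varepsilon\to0$, this triple converges to $(t,0,0)$ in the Hölder space $\mathcal C^{0,1/2}([0,1])$. Hence $\nu$ converges in that space to $(-\sin t-\cos t,\cos t-\sin t,0)$, whose Hölder seminorm is at most $\sqrt2$. We can thus fix $\varepsilon$ so that

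$$\|\nu(r)-\nu(s)\|^2\le\tfrac52(r-s)\le4(1-\mathrm e^{s-r})\qquad(0\le s\le r\le1).$$

It follows that $\langle\nu(r),\nu(s)\rangle-2\mathrm e^{s-r}$ is nonnegative for $r\ge s$. For $r\le s$ it is nonpositive, by the Cauchy–Schwarz inequality.

Define $u(t)=\mathrm e^{-t}\gamma(t)$. Then $\dot u=\mathrm e^{-t}\nu$ and $\langle u,\dot u\rangle=-\mathrm e^{-2t}$. For all $s,t\in[0,1]$, in either order,

$$
\begin{aligned}\langle u(t),\dot u(s)-\dot u(t)\rangle&=\langle u(t)-u(s),\dot u(s)\rangle-\mathrm e^{-2s}+\mathrm e^{-2t}\\&=\int_s^t\mathrm e^{-r-s}\big(\langle\nu(r),\nu(s)\rangle-2\mathrm e^{s-r}\big)dr\ge0.\end{aligned}
$$

If $\|z\|\le\mathrm e^{-1}$, then also $\langle u(t),z-\dot u(t)\rangle\ge\mathrm e^{-2t}-\mathrm e^{-t-1}\ge0$. So the set

$$C=\operatorname{conv}\big(\dot u([0,1])\cup\bar{\mathbb B}(0,\mathrm e^{-1})\big)$$

satisfies $u(t)\in-\mathcal N_C(\dot u(t))$ for all $t\in[0,1]$. Therefore $u$ and $u_h=u(\cdot+h)$, for $0<h\le1/4$, are solutions on $[0,1/2]$.

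The first estimate follows from $\|\dot u\|\le\sqrt2$. The third coordinate of $\dot u_h(t)-\dot u(t)$ is $\varepsilon\mathrm e^{-t}(W(t+h)-W(t))+O(h)$, so the second follows from (11). ∎

We now show that Corollary 4.2 is optimal for every modulus. The constraint will be spanned by a sequence of rapidly oscillating segments. Each segment contains the velocity of one solution, and the oscillations are too small in amplitude to disturb the other solutions.

**Theorem 5.3.** *Let $\omega$ be any modulus, and let $\mathcal H=\mathbb R^3$, $A_0=I$, $A_1=0$, $f=0$ and $T=1/5$. There are compact convex sets $C(t)$ with interior points, satisfying (Hω) and $d_H(C(s),C(t))\le2|s-t|$, and solutions $u_1,u_2,\dots$ and $u_\infty$ such that*

$$\|u_k(0)-u_\infty(0)\|=4^{-k},\qquad\|\dot u_k-\dot u_\infty\|_{L^1}\ge\frac{\Omega(4^{-k})}{480}\qquad(k\ge1).$$

*Proof.* Let $\varepsilon=1/32$, $\delta_k=4^{-k}$ and $\theta_k=\Omega(\delta_k)$, and let $h_k$ solve $h_k\omega(h_k)=\delta_k^2$. The sequences $(h_k)$ and $(\theta_k)$ are nonincreasing, and

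$$h_k\le1,\qquad\delta_k\le\theta_k\le1,\qquad\theta_k^2=\omega(h_k),\qquad\theta_k^2h_k=\delta_k^2.\tag{12}$$

Put $\alpha_k(t)=\varepsilon\theta_kh_k\sin(t/h_k)$. For $k=\infty$, set $\delta_k=\theta_k=\alpha_k=0$. With $e_3=(0,0,1)$, define for $1\le k\le\infty$

$$n_k=(\cos\alpha_k,\sin\alpha_k,0),\qquad m_k=(-\sin\alpha_k,\cos\alpha_k,0),\qquad\gamma_k^\pm=\tfrac12\delta_k^2n_k-\delta_ke_3\pm\theta_km_k.$$

Let $C(t)$ be the closed convex hull of all the points $\gamma_k^\pm(t)$ and of the ball $B=\bar{\mathbb B}((2,0,0),1)$.

*Regularity of $C$.* The points of $B$ and the curves $\gamma_\infty^\pm$ are constant. For finite $k$, the vector $\gamma_k^\pm(t)+\delta_ke_3$ is obtained by rotating a fixed vector of length at most $2\theta_k$ through the angle $\alpha_k(t)$. Hence, by (12),

$$\|\dot\gamma_k^\pm\|\le2\theta_k|\dot\alpha_k|\le\omega(h_k)\le1,\qquad\|\ddot\gamma_k^\pm\|\le2\theta_k\big(|\ddot\alpha_k|+\dot\alpha_k^2\big)\le\frac{\omega(h_k)}{h_k}.$$

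Use the first bound when $|s-t|\ge h_k$ and the second when $|s-t|<h_k$. In both cases, $\|\dot\gamma_k^\pm(s)-\dot\gamma_k^\pm(t)\|\le2\omega(|s-t|)$. So Lemma 2.2 applies with $K=2$.

*The solutions.* For $1\le k\le\infty$, put

$$r_k(t)=1+\tfrac12\delta_k^2t,\qquad u_k(t)=r_k(t)n_k(t)+(1-t)\delta_ke_3.$$

Then

$$\dot u_k=\tfrac12\delta_k^2n_k-\delta_ke_3+r_k\dot\alpha_km_k.\tag{13}$$

As $|r_k\dot\alpha_k|\le\theta_k$, this vector lies on the segment $[\gamma_k^-,\gamma_k^+]\subset C(t)$. We must check that it minimizes $\langle u_k(t),\cdot\rangle$ over $C(t)$.

Write $\lambda=(1-t)/r_k$, so that $3/4\le\lambda\le1$. For $z\in B$,

$$\langle u_k,z\rangle\ge2r_k\cos\alpha_k-r_k-\delta_k>0\ge r_k\delta_k^2\big(\tfrac12-\lambda\big)=\langle u_k,\dot u_k\rangle.$$

For $1\le j\le\infty$ and $\psi=\alpha_k-\alpha_j$, direct calculation gives

$$\frac{\langle u_k,\gamma_j^\pm-\dot u_k\rangle}{r_k}=(\delta_j-\delta_k)\Big(\frac{\delta_j+\delta_k}2-\lambda\delta_k\Big)-\frac{\delta_j^2}2(1-\cos\psi)\pm\theta_j\sin\psi.\tag{14}$$

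This vanishes for $j=k$. Let $j\ne k$ and $i=\min\{j,k\}$. We claim that

$$(\delta_j-\delta_k)\Big(\frac{\delta_j+\delta_k}2-\lambda\delta_k\Big)\ge\frac3{32}\delta_i^2.\tag{15}$$

If $j>k$, then $\delta_j\le\delta_k/4$, and the product is at least $\frac34\big(\frac34-\frac58\big)\delta_k^2$. If $j<k$, it is at least $\frac12(\delta_j-\delta_k)^2\ge\frac9{32}\delta_j^2$. This proves (15).

On the other hand, $|\psi|\le2\varepsilon\theta_ih_i\le2\varepsilon$. By (12), the absolute values of the last two terms of (14) add up to at most $(\varepsilon^2+2\varepsilon)\delta_i^2\le\frac3{32}\delta_i^2$. So (14) is nonnegative, and every $u_k$ is a solution.

*The estimates.* We have $u_\infty\equiv(1,0,0)$ and $u_k(0)=(1,0,\delta_k)$. By (13),

$$\|\dot u_k\|_{L^1}\ge\int_0^T|\dot\alpha_k|\,dt\ge\varepsilon\theta_k\int_0^T\cos^2(t/h_k)\,dt=\frac{\varepsilon\theta_kT}2\Big(1+\frac{\sin x}x\Big),$$

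where $x=2T/h_k$. Since $(\sin x)/x\ge-1/3$ for $x>0$, the right-hand side is at least $\varepsilon\theta_kT/3=\theta_k/480$. ∎

As $\Omega(4\delta)\le4\Omega(\delta)$, the modulus of continuity of this solution map at $(1,0,0)$ lies between two constant multiples of $\Omega(\delta)$ for all small $\delta$. The choice $\omega\equiv1$ gives the following conclusion.

**Corollary 5.4.** *There is a problem (P) in $\mathbb R^3$, with $A_0=I$, $A_1=0$, $f=0$ and a Lipschitz moving compact convex set, whose solution map is nonexpansive into $\mathcal C^0([0,T],\mathbb R^3)$ but discontinuous into $W^{1,1}([0,T],\mathbb R^3)$.*

*Proof.* Take the problem of Theorem 5.3 with $\omega\equiv1$, so that $\Omega\equiv1$ on $(0,\infty)$. Its solution map is well defined by Theorem 2.4 and Remark 1, and nonexpansive by Lemma 2.3. We have $u_k(0)\to u_\infty(0)$, while $\|\dot u_k-\dot u_\infty\|_{L^1}\ge1/480$. ∎

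*Remark 3.* Continuity can also fail when $C$ is constant and $f$ is Hölder with every exponent less than one. Keep $\delta_k,\theta_k,\alpha_k,r_k$ from the case $\omega\equiv1$, and let $n,e,m_1,m_2,\dots$ be an orthonormal basis of $\mathcal H$. With $m_\infty=0$, put

$$\gamma_j^\pm=\tfrac12\delta_j^2n-\delta_je\pm m_j,\qquad C=\overline{\operatorname{conv}}\{\gamma_j^\pm\mid1\le j\le\infty\},$$

$$f=\sum_{j\ge1}\alpha_jm_j,\qquad u_k=r_kn+(1-t)\delta_ke+\alpha_km_k.$$

The regularity of $f$ follows from $|\alpha_j(s)-\alpha_j(t)|\le\min\{16^{-j},|s-t|\}$. Again $\dot u_k\in[\gamma_k^-,\gamma_k^+]$. The quantity $\langle u_k-f,\gamma_j^\pm-\dot u_k\rangle$ vanishes for $j=k$. For $j\ne k$ it is at least $\frac3{32}\delta_j^2-|\alpha_j|\ge0$, by (15). So the $u_k$ are solutions, and the same two estimates hold.

The examples leave two questions open.

**Question 1.** *Can the discontinuity in Corollary 5.4 occur in $\mathbb R^2$?*

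**Question 2.** *For $A_0=I$, $A_1=0$ and $f=0$, which constant compact convex sets $C\subset\mathbb R^n$ give a solution map that is Lipschitz into $W^{1,1}$?*

## 6. Conclusions

We have determined the optimal modulus with which the velocity of a convex sweeping process depends on the initial value, in terms of the time regularity of the data. Without coercivity of $A_1$, the Lipschitz dependence of the state proved in [5] does not pass to the velocity. Lipschitz motion of the constraint does not even ensure continuity, data of class $\mathcal C^{1,\beta}$ give the exponent $\beta/(1+\beta)$, and constant data give $1/2$. In the last case the estimate holds with optimal constants and extends to all convex gradient flows.
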